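# Paying for Erasure with Memory: Matching POMDP OPE Bounds at Every Level of History Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Under action overlap, history coverage, and multi-step revealing, off-policy evaluation in POMDPs is polynomial for memoryless loggers and can be exponential for history-dependent ones. We determine what happens in between. Let $K$ be the sum over steps of the squared total variation by which the past can change the logger's action law. For fixed, sufficiently large coefficient bounds and every $1\le K\le H$, the worst-case sample complexity at horizon $H$ is $(2H/K)^{\Theta(K)}$. The lower bound uses two models, four actions, a constant target, and observation-only revealing. It is superpolynomial as soon as $K\to\infty$, even for a logger that acts uniformly at all but $K$ steps. The upper bound holds for every finite model class satisfying the assumptions and every history-dependent target. In particular, if the past moves each action law by at most $\gamma$, a polynomial guarantee exists exactly when $\gamma=O(H^{-1/2})$. For unrestricted memory, we also raise the known bound $4^{H-1}$ at overlap coefficient $8$ to the optimal $8^{H-1}$.

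## 1 Introduction

Off-policy evaluation (OPE) estimates a target policy's value from episodes collected by a logger. In a partially observable Markov decision process (POMDP), Zhang and Jiang (2025) prove a polynomial guarantee for memoryless loggers under three conditions: actions overlap, histories span the latent space, and futures reveal the latent state. Jajoo (2026) and Luo et al. (2026) show that the same conditions permit exponential hardness when the logger has memory.

In both hard instances, the past changes the action law by a constant amount at a linear number of steps. This leaves two questions. Does hardness survive when the logger is almost memoryless? Do the three conditions give any general protection against a logger with limited memory?

Both answers come from one accounting. When the dynamics erase a latent direction, the future can reveal that direction only if the logger repeats it. Each erasure therefore consumes a constant amount of history dependence, and a budget $K$ pays for $O(K)$ erasures. Between two erasures, $L$ steps can hide the target's evidence by a factor polynomial in $L$. We construct dynamics that lose such a factor, and we prove that no dynamics lose more. Multiplying over $K$ intervals of length $H/K$ gives the rate.

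**Table 1.** Sample complexity at fixed accuracy and bounded coefficients.

| Result | Memory load | Statistical statement |
|---|---|---|
| Zhang–Jiang, Thm. 5 | $0$ | Polynomial upper bound |
| Jajoo | $\Theta(H)$ | $\Theta((3/2)^H)$ on one pair of models |
| Luo et al., Thm. 1 | $\Theta(H)$ | $\Omega(4^{H-1})$ with $C_A=8$ |
| **Theorems 1 and 2** | Any $K\in[1,H]$ | $(2H/K)^{\Theta(K)}$ over the whole class |
| **Proposition 2** | Unrestricted | $\Theta(C_A^{H-1})$ for returns in $[0,1]$ |

## 2 Setting and memory load

A model has finite layered spaces, emissions $\mathbb O_h$, transitions $T_{h,a}$, and known rewards $r_h(O_h)\in[0,1]$. Write $\tau_h=(O_1,A_1,\dots,O_h,A_h)$. The futures with and without actions are
$$F_h=(O_h,A_h,\dots,A_{H-1},O_H),\qquad G_h=(O_h,\dots,O_H).$$
Let $P^M_\pi$ be the law of $F_1$ under policy $\pi$ in model $M$, and let $J_M(\pi)$ be the expected return. The estimator knows a finite class $\mathcal M$ containing the true model, the logger $\pi_b$, and the target $\pi_e$. It receives $n$ independent draws from $P_b^M:=P^M_{\pi_b}$. It is *$(\varepsilon,\delta)$-accurate* if, under every candidate, its error exceeds $\varepsilon$ with probability at most $\delta$.

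We use the same coefficients as Zhang and Jiang (2025) and Luo et al. (2026). Under $\pi_b$, let $p_h$ be the law of $S_h$, let $b_h=\mathbb P(S_h=\cdot\mid\tau_{h-1})$, and let $U_h(f,s)=\mathbb P(F_h=f\mid S_h=s)$, with zero rows omitted. Put
$$\Sigma_{H,h}=\mathbb E[b_hb_h^\top],\qquad \Sigma_{F,h}=U_h^\top\operatorname{diag}(U_h\mathbf 1)^{-1}U_h,$$
$$C_A=\max\frac1{\pi_b(a\mid\tau,o)},\qquad C_H=\max_{h<H}\lambda_{\min}(\Sigma_{H,h})^{-1},\qquad C_F=\max_{h<H}\|\Sigma_{F,h}^{-1}\|_1.$$
Matrix norms are induced norms. Using $G_h$ in place of $F_h$ gives $C_F^{\rm obs}$. Using $\operatorname{diag}(p_h)U_h^\top\operatorname{diag}(U_hp_h)^{-1}U_h$ in place of $\Sigma_{F,h}$ gives $C_F^p$. An instance is *$C$-regular* if $C_A,C_H,C_F\le C$ in every candidate.

For $h<H$ these definitions imply
$$|\mathcal S_h|\le C_H,\qquad p_h(s)\ge 1/C_H,\qquad \|U_hx\|_1\ge\|x\|_1/C_F.\tag{1}$$
The first two bounds follow from the trace and diagonal of $\Sigma_{H,h}$. The third holds because $U_h^\top\operatorname{diag}(U_h\mathbf 1)^{-1}$ is column-stochastic. Since $U_h^\top\operatorname{diag}(U_hp_h)^{-1}U_h\succeq\Sigma_{F,h}$, we also have
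$$C_F^p\le C_HC_F\max_{h<H}|\mathcal S_h|^{1/2}.\tag{2}$$

We measure history dependence by
$$\gamma_h=\max_{o,\tau_{h-1},\tau'_{h-1}}\operatorname{TV}\big(\pi_b(\cdot\mid\tau_{h-1},o),\pi_b(\cdot\mid\tau'_{h-1},o)\big).$$
The **memory load** is $\sum_{h<H}\gamma_h^2$. It depends on the logger alone, vanishes for memoryless loggers, and never exceeds $H$.

## 3 The drift–gate–signal construction

Fix integers $m,L,\ell\ge1$ with $1+m(L+1+\ell)\le H-1$, a bias $\gamma\in(0,1/2]$, and a model parameter $\theta\in[-1/2,1/2]$. The actions are $\{\ast\}\cup\mathbb Z_3$. The initial state is a singleton, and every later state contains a hidden *position* in $\mathbb Z_3$.

Step 1 is gate $0$. There, action $j\in\mathbb Z_3$ sets the position to $j$, while $\ast$ draws it from $(\frac12+\theta,\frac12-\theta,0)$. No other kernel involves $\theta$. Stages $i=1,\dots,m$ follow, each with three parts.

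- **Drift ($L$ steps).** Action $\ast$ leaves the position unchanged. Every other action applies the kernel $T$ that adds one with probability $\rho$. We choose $\rho\in(0,1]$ so that $z=1-\rho+\rho e^{2\pi\mathrm i/3}$ has argument $\phi=2\pi/(3L)$.
- **Gate $i$ (one step).** Action $j$ sets the position to $j$. Action $\ast$ applies the kernel $T_\ast$ that fixes positions $0$ and $1$ and sends $2$ to a uniform element of $\{0,1\}$.
- **Signal ($\ell$ steps).** The position stays fixed. The next state also contains a *display*, which equals the action just taken and is emitted as the observation.

Any remaining steps leave the position fixed. Preterminal states without a display emit a blank. The terminal observation shows the whole state, and the only reward is the indicator that the terminal position is $0$. Each layer has at most twelve states.

Let $I_i$ be the action at gate $i$. The logger acts uniformly except at signal steps. At those of stage $i$, it uses
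$$\pi_b(a\mid\tau,o)=\frac{1-\gamma}4+\gamma\mathbf 1\{a=I_{i-1}\}.$$
Thus it reports the previous gate action after the current gate has acted. Its memory load is $m\ell\gamma^2$. The target always plays $\ast$, so its value is $\frac12+\theta$.

## 4 Main lower bound

**Theorem 1 (Hardness at every memory load).** *There is an absolute constant $C_0\ge 8$ with the following property. Let $H\ge12$, $1\le K\le H$, $0<\varepsilon\le1/8$, and $0<\delta\le1/3$. There is a two-model instance with four actions, at most twelve states per layer, a constant target, memory load at most $K$, and*
$$C_A\le8,\qquad C_H,\ C_F,\ C_F^{\rm obs},\ C_F^p\le C_0,$$
*on which every $(\varepsilon,\delta)$-accurate estimator needs*
$$n\ge\frac1{160}\Big(\frac{2H}K\Big)^{K/24}\frac{\log(1/\delta)}{\varepsilon^2}.$$
*The logger can be chosen to meet either of two further restrictions: (a) $\gamma_h\le\sqrt{K/H}$ at every step, or (b) it is uniform at all but at most $K$ steps.*

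We prove the following parametric statement and then choose its parameters.

**Proposition 1.** *For the models $\theta=\pm2\varepsilon$ of Section 3, $C_A\le8$ and $C_H=O(1)$. All three revealing coefficients are $O(1+1/(\ell\gamma^2))$, with absolute constants. Every $(\varepsilon,\delta)$-accurate estimator needs $n\ge(16L)^{m/2}\log(1/\delta)/(160\varepsilon^2)$.*

### 4.1 Attenuated evidence

The action sequence has the same law in both models and determines all preterminal observations. If some gate action differs from $\ast$, the conditional law of the terminal position does not depend on $\theta$ either.

Suppose all gate actions are $\ast$, an event of probability $4^{-(m+1)}$. Let $k_i$ count the drift actions other than $\ast$ in stage $i$. These counts are independent $\operatorname{Bin}(L,3/4)$ variables, independent of the gate actions.

Put $r=(1,-1,0)^\top$. On the zero-sum plane, $T$ is a rotation by $\phi$ scaled by $|z|$, and $T_\ast x=\frac12\langle r,x\rangle r$. Hence $T_\ast T^kr=|z|^k\cos(k\phi)\,r$. Given the actions, the terminal position lies in $\{0,1\}$ and equals $0$ with probability $a+\theta\Delta$, where $a$ does not depend on $\theta$ and
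$$\Delta=\prod_{i=1}^m|z|^{k_i}\cos(k_i\phi).$$
The mean of $k_i\phi$ is $\pi/2$. The logger therefore turns the evidence almost exactly into the direction that the gate discards:
$$\mathbb E|\cos(k_i\phi)|\le\phi\sqrt{3L/16}\le L^{-1/2}.$$

The number $a+\theta\Delta$ is a probability for all $|\theta|\le1/2$. For $|\theta|\le1/4$ it is thus at least $|\Delta|/4$ away from $0$ and $1$. The $\chi^2$-divergence between the two terminal laws is then at most $(4\varepsilon\Delta)^2\cdot8/|\Delta|=128\varepsilon^2|\Delta|$, and it is zero if $\Delta=0$. Averaging over actions gives
$$D_{\rm KL}(P_b^+\Vert P_b^-)\le128\varepsilon^2\,4^{-(m+1)}L^{-m/2}=32\varepsilon^2(16L)^{-m/2}.\tag{3}$$

### 4.2 History coverage

A point of argument $\phi'$ on the segment from $1$ to $e^{2\pi\mathrm i/3}$ has modulus
$$(\cos\phi'+\sqrt3\sin\phi')^{-1}\ge e^{-\sqrt3\phi'}.$$
Both $z$ and $(1+3z)/4$ are such points, with $\phi'\le\phi$. The matrices $T$ and $\bar T=(I+3T)/4$ are circulant, so their powers up to $L$ have all singular values at least $\mu=e^{-2\pi/\sqrt3}$.

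All Gram matrices at $h=1$ equal $[1]$, so fix $2\le h<H$. Let $I_\circ$ be the latest gate action before step $h$. Let $t\le L$ be the number of drift steps since that gate, and let $k$ count their actions other than $\ast$. Let $V$ be the current display, taken constant if there is none. Then $I_\circ,k,V$ are independent, and each value of $V$ has probability at least $1/8$.

On $\{I_\circ=j\}$ with $j\in\mathbb Z_3$, the belief is $T^ke_j\otimes e_V$. Keeping only these histories gives
$$\Sigma_{H,h}\succeq\tfrac14\mathbb E[T^k(T^k)^\top]\otimes\tfrac18I\succeq\tfrac{\mu^2}{32}I.$$

### 4.3 Observation-only revealing

Put $\omega=1+1/(4\ell\gamma^2)$. We claim that, for every function $\varphi$ of the state,
$$\mathbb E\big[\mathbb E[\varphi(S_h)\mid G_h]^2\big]\ge\kappa\|\varphi\|_2^2,\qquad\kappa=\frac{\mu^2}{12\cdot32^2\,\omega}.\tag{4}$$
After the last gate, $G_h$ determines $S_h$, so (4) follows from $p_h\ge\mu^2/32$.

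Otherwise $I_\circ=I_{i-1}$ for some $i\le m$, and $G_h$ contains all displays of stage $i$. For $j\in\mathbb Z_3$, let $f_j$ be the fraction of those displays that equal $j$, and put $Y_j=(f_j-(1-\gamma)/4)/\gamma$. Given all states and actions through gate $i$, this variable has mean $\mathbf 1\{I_\circ=j\}$ and second moment at most $\omega$. Therefore
$$\mathbb E\big[\varphi(S_h)\mathbf 1\{V=v\}Y_j\big]=\tfrac14\mathbb P(V=v)\,\varphi(\cdot,v)^\top\bar T^te_j.$$
There are at most twelve pairs $(v,j)$. The squares of the right sides sum to at least $\mu^2\|\varphi\|_2^2/32^2$. Since $\mathbf 1\{V=v\}Y_j$ is a function of $G_h$, Cauchy–Schwarz bounds each square by $\omega$ times the left side of (4). This proves the claim.

Let $U$ be the observation-only outcome matrix. Using $Up_h\ge U\mathbf 1/C_H$ and then (4) with $\varphi=x/p_h$, we get
$$\sum_g\frac{(Ux)_g^2}{(U\mathbf 1)_g}\ge\frac1{C_H}\sum_g\frac{(Ux)_g^2}{(Up_h)_g}\ge\frac\kappa{C_H}\|x\|_2^2.$$
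Hence $C_F^{\rm obs}\le\sqrt{12}\,C_H/\kappa$. Conditioning on $F_h$ can only increase the left side of (4), so the same bound holds for $C_F$. Equation (2) then bounds $C_F^p$.

### 4.4 Testing reduction and choice of parameters

The two target values are $\frac12\pm2\varepsilon$, so an accurate estimator yields a test with both errors at most $\delta$. Data processing gives
$$nD_{\rm KL}(P_b^+\Vert P_b^-)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac15\log\frac1\delta.$$
Together with (3), this proves Proposition 1.

For Theorem 1, take $m=\lceil K/12\rceil\le\min\{K,H/6\}$ and $L=\lfloor H/(4m)\rfloor\ge H/(8K)$. Any $\ell\le L$ fits in the horizon, since $1+3mL\le H-1$. Moreover, $(16L)^{m/2}\ge(2H/K)^{K/24}$.

For (a), use $\ell=L$ and $\gamma=\frac12\sqrt{K/H}$. For (b), use $\ell=1$ and $\gamma=\frac12$. In both cases $\ell\gamma^2\ge1/32$ and the load is at most $K$. ∎

### 4.5 The unrestricted endpoint

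At linear load, a variant of the earlier reset constructions gives the exact base of the exponential. The proof is in Appendix D.

**Proposition 2.** *Let $A\ge4$, $H\ge3$, $0<\varepsilon\le1/8$, and $0<\delta\le1/3$. There is a two-model instance with three actions, at most four states per layer, returns in $[0,1]$, and $C_A=A$ that needs $n\ge A^{H-1}\log(1/\delta)/(640\varepsilon^2)$. Its other coefficients are bounded in terms of $A$ alone. For $A=8$,*
$$C_H<19,\qquad C_F,\ C_F^{\rm obs}<4,\qquad C_F^p<152.$$
*Importance sampling matches this sample size, up to an absolute factor, on every instance with $C_A\le A$ and returns in $[0,1]$.*

For comparison, the bound $\Omega(4^{H-1})$ of Luo et al. has $C_A=8$ and coefficient bounds $113$, $245$, and $800$.

## 5 When limited memory supports evaluation

Theorem 1 has the largest possible order of exponent. Write $\mathsf h(P,Q)^2=\sum_f(\sqrt{P(f)}-\sqrt{Q(f)})^2$.

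**Theorem 2 (Matching upper bound).** *For every $C$ there is $\Gamma=\Gamma(C)$ with the following property. Consider a $C$-regular instance with memory load at most $K$, where $1\le K\le H$. For all $M,M'\in\mathcal M$ and every history-dependent policy $\pi$,*
$$|J_M(\pi)-J_{M'}(\pi)|\le(2H/K)^{\Gamma K}\,\mathsf h(P_b^M,P_b^{M'}).\tag{5}$$
*With probability at least $1-\delta$, the maximum-likelihood candidate therefore evaluates all policies to within $\varepsilon$ once*
$$n\ge2\Big(\frac{2H}K\Big)^{2\Gamma K}\frac{\log(|\mathcal M|/\delta)}{\varepsilon^2}.$$

The bound does not depend on the number of observations. It suffices that the true model be regular, because irregular candidates can be discarded beforehand.

Let $n_C^*(H,K)$ be the worst minimax sample size, at $\varepsilon=1/8$ and $\delta=1/3$, over $C$-regular two-model instances with load at most $K$.

**Corollary 1 (The cost of logger memory).** *Fix $C\ge C_0$. As $H\to\infty$, uniformly over $1\le K\le H$,*
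$$\log n_C^*(H,K)=\Theta\big(K\log(2H/K)\big).$$
*Thus $n^*_C$ is polynomial exactly when $K=O(1)$, and it is $e^{\Omega(H)}$ exactly when $K=\Omega(H)$. For loggers with all $\gamma_h\le\gamma$, where $H^{-1/2}\le\gamma\le1$, the worst-case complexity is $\exp(\Theta(\gamma^2H\log(2/\gamma)))$.*

*Proof.* Combine Theorems 1 and 2, noting that $(2H/K)^K\ge H$. For the last claim, use restriction (a) with $K=\gamma^2H$. ∎

### 5.1 Memory pays for every erasure

Fix one history $\tau^0_{h-1}$ at each step and define the memoryless policy $\bar\pi_h(\cdot\mid o)=\pi_b(\cdot\mid\tau_{h-1}^0,o)$. Both policies give every action probability at least $1/C$, and $\sum_a(\pi_b(a)-\bar\pi(a))^2\le2\gamma_h^2$. So at every history,
$$\chi^2(\pi_b\Vert\bar\pi),\ \chi^2(\bar\pi\Vert\pi_b)\le2C\gamma_h^2.\tag{6}$$
Revealing may fail entirely under $\bar\pi$, so the memoryless theory does not apply. We work with a weaker property that does survive.

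An *instrument* is a finite family $(B_w)$ of nonnegative matrices whose sum is column-stochastic. Instruments compose by taking all products. Call an instrument *$\alpha$-faithful* if, for all $x$ and $\varphi$,
$$\sum_w\|B_wx\|_1\ge\alpha\|x\|_1,\qquad\sum_w\|B_w^\top\varphi\|_\infty\ge\alpha\|\varphi\|_\infty.\tag{7}$$

Put $\Phi_h(o,a)=T_{h,a}\operatorname{diag}\mathbb O_h(o\mid\cdot)$. For $u<v$, let $\mathcal B_{uv}$ be the composition of the instruments $(\bar\pi_h(a\mid o)\Phi_h(o,a))_{o,a}$ over $u\le h<v$. Its matrices are indexed by records $w=(o_u,a_u,\dots,o_{v-1},a_{v-1})$.

**Lemma 1.** *Each candidate has numbers $2CK\ge D_1\ge\dots\ge D_{H-1}\ge0$ such that $\mathcal B_{uv}$ is $\frac1{2C}$-faithful whenever $u<v<H$ and $D_u-D_v\le1/(8C^3)$.*

Appendix A gives the proof.

### 5.2 Faithful intervals cost a polynomial

Fix $M,M'$ and pass to the disjoint union of their state spaces. Each $\Phi_h(o,a)$ becomes block diagonal. By (1), the dimension at each preterminal layer is at most $d=\lceil2C\rceil$. If the instruments of both models satisfy (7), so does their block-diagonal sum.

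For $x=(y,y')$, set $N_H(x)=N_H^*(x)=\|\mathbb O_Hy+\mathbb O'_Hy'\|_1$. Define seminorms recursively by
$$N_h(x)=\sum_{o,a}\bar\pi_h(a\mid o)N_{h+1}(\Phi_h(o,a)x),\qquad N_h^*(x)=\sum_o\max_aN_{h+1}^*(\Phi_h(o,a)x).$$
At $x_1=(p_1,-p_1')$, unrolling the recursions gives
$$N_1(x_1)=\|P^M_{\bar\pi}-P^{M'}_{\bar\pi}\|_1,\qquad N_1^*(x_1)=\max_\pi\|P_\pi^M-P_\pi^{M'}\|_1.\tag{8}$$
Transitions contract the $\ell_1$ norm and $\bar\pi\ge1/C$. Hence, for $s,s'\ge0$,
$$N_{h+1}^*\le s\|\cdot\|_1+s'N_{h+1}\quad\Longrightarrow\quad N_h^*\le s\|\cdot\|_1+Cs'N_h.\tag{9}$$
Iterating (9) directly loses a factor $C$ per step. The next lemma replaces this exponential loss by a polynomial one.

**Lemma 2.** *There is $c=c(C)\ge1$ with the following property. Let $\mathcal I=\{u,\dots,v\}$ with $v<H$, and suppose $\mathcal B_{st}$ is $\frac1{2C}$-faithful for all $s<t$ in $\mathcal I$. If $N_v^*\le\Lambda N_v$, then $N_u^*\le\Lambda(c|\mathcal I|)^cN_u$.*

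The proof shows that the scales of $N_h$ can jump upward only a bounded number of times within $\mathcal I$, and then inducts on the number of remaining jumps (Appendices B and C).

### 5.3 Proof of Theorem 2

Let $D_h,D_h'$ be the numbers of Lemma 1 for $M,M'$. Partition $\{1,\dots,H-1\}$ into nonempty intervals $\mathcal I_1,\dots,\mathcal I_b$ according to the value of $\lfloor8C^3(D_h+D_h')\rfloor$. Then $b\le\min\{H,33C^4K\}$, and Lemma 2 applies to each interval.

Work backward from layer $H$, using (9) to enter each interval and Lemma 2 to cross it. With the AM–GM inequality, this gives
$$N_1^*\le\prod_{j=1}^b\big[C(c|\mathcal I_j|)^c\big]N_1\le\big[C(cH/b)^c\big]^bN_1\le(2H/K)^{O_C(K)}N_1.\tag{10}$$
The last step uses $b\log(eH/b)\le33C^4K\log(eH/K)$. This is immediate if $b\ge K$. If $b<K$, it holds because $x\log(eH/x)$ increases on $[1,H]$.

Next, let $W=\prod_{h<H}\bar\pi_h/\pi_{b,h}$ be the importance weight of a record. By (6) and successive conditioning, $\mathbb E_{\pi_b}W^2\le e^{2CK}$ in either model. Cauchy–Schwarz yields
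$$\|P_{\bar\pi}^M-P_{\bar\pi}^{M'}\|_1=\sum_fW(f)\,|P_b^M(f)-P_b^{M'}(f)|\le2e^{CK}\,\mathsf h(P_b^M,P_b^{M'}).$$
Returns lie in $[0,H]$, and $H\le(2H/K)^K$. So (8) and (10) imply (5).

Finally, let $M$ be the true model. By Markov's inequality for the square root of the likelihood ratio, $M'$ has likelihood at least that of $M$ with probability at most $\exp(-n\mathsf h(P_b^M,P_b^{M'})^2/2)$. A union bound and (5) give the stated sample size. ∎

## 6 Related work

The coverage and revealing conditions come from the work on future-dependent value functions (Uehara et al., 2023; Zhang and Jiang, 2024). Zhang and Jiang (2025) treat multi-step revealing under memoryless logging and leave the history-dependent case open. Theorem 2 gives a guarantee in that case under their assumptions. Zhu and Lu (2026) obtain positive results from forgetting and additional coverage conditions. A logger of small load need not forget anything.

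The closest results are those of Jajoo (2026) and Luo et al. (2026). Our gates use their idea of a reset that erases the model difference while the logger's memory keeps the state predictable. Displaying actions to obtain observation-only revealing follows Luo et al., and Proposition 2 only retunes their constructions. The drift phase is the new ingredient, and it supplies the factor $\log(H/K)$ in the exponent. Both papers prove matching upper bounds on their own families. Luo et al. also give a general guarantee under an additional history-conditioned representation assumption. Wang (2026) studies instance-dependent certification from history-dependent logs.

Several proof ideas have antecedents elsewhere. The comparison of $N^*_h$ with $N_h$ is related to B-stability (Chen, Bai and Mei, 2023). Lemma 2 is similar in spirit to the hitting properties of regular branching programs (Braverman et al., 2014). Extracting an idempotent by Ramsey's theorem is a standard semigroup argument, and idempotent measures have a classical structure theory (Schwarz, 1964). The isometry in Appendix B is an analogue, for nonnegative matrices, of the dark subspaces of Maassen and Kümmerer (2006). Our proofs do not invoke these results.

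## 7 Discussion and conclusion

With bounded coefficients, the memory load determines the worst-case cost of OPE up to a constant factor in the exponent. Any fixed positive bias per step already causes exponential hardness. Any unbounded number of history-dependent decisions rules out polynomial guarantees, while a bounded number does not.

We do not determine the constant in the exponent. Our $C_0$ is large, and $\Gamma(C)$ is not explicit because its proof uses compactness. Some dependence on $C$ is necessary. Taking $\ell=1$ and $\gamma=1/(2\sqrt m)$ in Proposition 1 gives load $1/4$, coefficients $O(m)$, and a lower bound $\Omega((H/m)^{m/2})$. Hence $\Gamma(C)=\Omega(C)$. Whether $\Gamma$ can be polynomial in $C$ remains open.

## Appendix A. The memory potential

We prove Lemma 1. Let $\Xi_h=(O_h,A_h,S_{h+1},\dots,S_H,O_H)$ be the future including states. Let $P$ denote probabilities under the logger, and let $Q(\cdot\mid S_h)$ be the law obtained by running $\bar\pi$ from $S_h$. Define
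$$D_h=\mathbb E_P\log\frac{P(\Xi_h\mid S_h)}{Q(\Xi_h\mid S_h)}\ge0.$$
The chain rule and (6) give $D_1\le2CK$.

For $u<v<H$, define a spliced law $P_{uv}$ of $(S_u,\Xi_u)$. Draw $S_u\sim p_u$, run $\bar\pi$ until $S_v$, and then draw $\Xi_v$ from $P(\cdot\mid S_v)$. Since $Q$ is Markov,
$$D_u-D_v=\mathbb E_P\log\frac{P(\Xi_u\mid S_u)}{Q(O_u,A_u,\dots,S_v\mid S_u)\,P(\Xi_v\mid S_v)}=D_{\rm KL}(P\Vert P_{uv}).$$
In particular, $D_h$ is nonincreasing. Now suppose $D_u-D_v\le1/(8C^3)$, and write $\mathcal B_{uv}=(B_w)$.

**First inequality in (7).** Under $P_{uv}$, the matrix of $F_u$ given $S_u$ is $\tilde U$, where $\tilde Ux=(U_vB_wx)_w$. Since $p_u\ge1/C$, the divergence conditional on any value of $S_u$ is at most $1/(8C^2)$. Pinsker's inequality gives $\|U_u-\tilde U\|_1\le1/(2C)$. By (1),
$$\sum_w\|B_wx\|_1\ge\|\tilde Ux\|_1\ge\frac{\|x\|_1}{2C}.$$

**Second inequality in (7).** Let $\|\varphi\|_\infty=1$, and put $\psi(s,w)=\varphi^\top B_we_s/\mathbf 1^\top B_we_s$, with $0/0=0$. Policy factors cancel in Bayes' rule, so
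$$\psi(S_u,w)=\mathbb E_P[\varphi(S_v)\mid\tau_{v-1},S_u].$$
Since $|\psi|\le1$, Jensen's inequality and history coverage give
$$\mathbb E_P|\psi|\ge\mathbb E_P\psi^2\ge\varphi^\top\Sigma_{H,v}\varphi\ge1/C.$$
Pinsker's inequality also gives $\operatorname{TV}(P,P_{uv})\le1/(2C)$. Therefore
$$\frac1{2C}\le\mathbb E_{P_{uv}}|\psi|=\sum_{w,s}p_u(s)\,|\varphi^\top B_we_s|\le\sum_w\|B_w^\top\varphi\|_\infty.\qquad∎$$

## Appendix B. Faithful instruments cannot collapse subspaces repeatedly

**Lemma 3.** *For every $d$ and $\alpha>0$ there is an integer $R$ for which the following configuration does not exist. It consists of $\alpha$-faithful square instruments $\mathcal B_{ij}$, $1\le i<j\le R$, of a common dimension at most $d$, where $\mathcal B_{ik}$ is $\mathcal B_{ij}$ followed by $\mathcal B_{jk}$, and of subspaces $W_i'\subsetneq W_i$ whose orthogonal projections $\Pi_i',\Pi_i$ satisfy*
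$$\sum_{B\in\mathcal B_{ij}}\|(I-\Pi_j')B\Pi_i\|_2\le1/R\qquad(i<j).\tag{11}$$

*Proof.* Suppose configurations exist for every $R$. Along a subsequence their dimension is constant; call it $d$.

**An idempotent limit.** Write $|B|$ for the sum of the entries of $B$. Encode an instrument by the measure $\sum_{B\ne0}|B|\,\delta_{B/|B|}$, which has mass $d$ and lives on the simplex of nonnegative matrices. If $g$ is positively homogeneous of degree one, its integral is $\sum_Bg(B)$. These measures lie in a compact metrizable space under weak convergence. The pairs of projections onto strictly nested subspaces also form a compact space.

Let $\nu_{ij}$ encode $\mathcal B_{ij}$. Partition the product of the two spaces into finitely many cells of small diameter, and color $i<j$ by the cell of $(\nu_{ij},\Pi_i,\Pi_i')$. For large $R$, Ramsey's theorem gives a monochromatic triangle $i<j<k$.

Let the diameter tend to zero and $R$ to infinity. Along a subsequence, $\nu_{ij},\nu_{jk},\nu_{ik}$ have a common limit $\nu$, and the subspace pairs at $i$ and $j$ have a common limit $W'\subsetneq W$. Composition passes to the limit:
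$$\iint g(YX)\,d\nu(X)\,d\nu(Y)=\int g\,d\nu\quad\text{for every continuous homogeneous }g.\tag{12}$$
The inequalities (7) hold with integrals against $\nu$. By (11), $BW\subseteq W'$ for $\nu$-almost every $B$.

**Normalization.** The matrix $E=\int B\,d\nu$ is column-stochastic, and $E^2=E$ by (12). The second inequality in (7) shows that $E$ has no zero row. Thus $p=E\mathbf 1/d$ is a strictly positive probability vector with $Ep=p$.

Rescale each matrix so that $\mathbf 1^\top Bp=1$, and reweight $\nu$ to preserve integrals of homogeneous functions. Now $\nu$ is a probability measure on a compact set, and all the preceding properties persist.

Give $(X,Y)$ the density $\zeta=\mathbf 1^\top YXp$ with respect to $\nu\otimes\nu$, and set $Z=YX/\zeta$. Note that $\zeta=0$ forces $YX=0$. Each of $X,Y,Z$ has law $\nu$, by $\mathbf 1^\top E=\mathbf 1^\top$, by $Ep=p$, and by (12), respectively.

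**An isometry.** We use the following fact. Suppose bounded variables $\xi,\xi'$ have the same law, $\xi$ is $\mathcal F$-measurable, and $\mathbb E[\xi'\mid\mathcal F]\le\xi$. Then $\xi'=\xi$ almost surely. Indeed, equality of means forces $\mathbb E[\xi'\mid\mathcal F]=\xi$, and equality of second moments then gives $\mathbb E(\xi'-\xi)^2=0$.

First, $\mathbb E[Zp\mid Y]=YEp=Yp$. Applying the fact to each coordinate gives $Zp=Yp$ almost surely.

Second, equip $\operatorname{Im}B$ with the Euclidean norm
$$|y|_B^2=\sum_{s:(Bp)_s>0}\frac{y_s^2}{(Bp)_s}.$$
This is a norm because the omitted rows of $B$ vanish. For fixed $x$, the function $g_x(B)=|Bx|_B^2$ is homogeneous, and it is at most $\max_s(x_s/p_s)^2$ on normalized matrices. Cauchy–Schwarz in each row of $Y$ gives
$$g_x(YX)\le\sum_{s:(Xp)_s>0}(\mathbf 1^\top Y)_s\frac{(Xx)_s^2}{(Xp)_s}.$$
Integrating over $Y$ yields $\mathbb E[g_x(Z)\mid X]\le g_x(X)$. So $g_x(Z)=g_x(X)$ almost surely. This holds for all $x$ simultaneously, since both sides are quadratic forms in $x$.

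Together, the two identities say that $|YXx/\zeta|_Y=|Xx|_X$. Thus $Y/\zeta$ almost surely maps $\operatorname{Im}X$ isometrically into $\operatorname{Im}Y$.

**The contradiction.** Put $V_B=W'\cap\operatorname{Im}B$, and let $V_B^\perp$ be its orthogonal complement in $(\operatorname{Im}B,|\cdot|_B)$. Since $YW'\subseteq W'$, the isometry maps $V_X$ into $V_Y$. The dimensions of these two spaces have the same law, so this map is almost surely onto. Consequently,
$$YV_X^\perp\subseteq V_Y^\perp.\tag{13}$$
This inclusion is trivial when $\zeta=0$, so it holds for $\nu\otimes\nu$-almost every pair. By Fubini's theorem, there is a set $\Omega$ of full measure such that, for each $X\in\Omega$, (13) holds for almost every $Y$.

By the second inequality in (7), the images of the matrices in $\Omega$ span $\mathbb R^d$. Any $x\in W$ can therefore be written as $x=x'+y$, where $x'\in W'$ and $y$ is a finite sum of vectors from spaces $V_X^\perp$ with $X\in\Omega$.

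Then $y\in W$, so $Yy\in V_Y$ for almost every $Y$. By (13), also $Yy\in V_Y^\perp$. Hence $Yy=0$ for almost every $Y$, and the first inequality in (7) gives $y=0$. We conclude that $W=W'$, a contradiction. ∎

## Appendix C. Polynomial comparison on a faithful interval

We prove Lemma 2. By John's theorem, each $h\in\mathcal I$ has an orthonormal basis $(e_{h,k})_k$ and scales $\sigma_{h,k}\ge0$ such that
$$q_h\le N_h\le\sqrt d\,q_h,\qquad q_h(x)^2=\sum_k\sigma_{h,k}^2\langle x,e_{h,k}\rangle^2.$$
Define
$$W_h(\lambda)=\operatorname{span}\{e_{h,k}:\sigma_{h,k}\le\lambda\},\qquad a_h(\lambda)=\max\{N_h^*(x):x\in W_h(\lambda),\ \|x\|_1\le1\}.$$
Every $x\in W_h(\lambda)$ satisfies $N_h(x)\le\sqrt d\,\lambda\|x\|_2$.

Take $R$ from Lemma 3 with $\alpha=1/(2C)$, and put $\beta=d^{3/2}R$. A *chain* is a sequence of pairs $(h_i,k_i)$ with strictly increasing times in $\mathcal I$, whose scales $\sigma_i=\sigma_{h_i,k_i}$ satisfy $\sigma_{i+1}>\beta\sigma_i$.

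**Every chain has length less than $dR$.** Otherwise, $R$ of its members lie in layers of one dimension. Keep only those members. Let $W_i=W_{h_i}(\sigma_i)$, and let $W_i'\subsetneq W_i$ be spanned by the basis vectors of scale strictly below $\sigma_i$. For $i<j$ and $\|x\|_2=1$,
$$\sigma_j\sum_{B\in\mathcal B_{h_ih_j}}\|(I-\Pi_j')B\Pi_ix\|_2\le\sum_BN_{h_j}(B\Pi_ix)=N_{h_i}(\Pi_ix)\le\sqrt d\,\sigma_i.$$
Summing over an orthonormal basis of vectors $x$ gives (11), which contradicts Lemma 3.

**Induction on height.** The *height* of $(h,k)$ is the length of the longest chain starting there. Put $c_1=2d^{3/2}C\beta$ and $\Lambda_r=\Lambda(c_1|\mathcal I|)^r$. We show that
$$a_h(\sigma_{h,k})\le\Lambda_r\sigma_{h,k}\quad\text{whenever $(h,k)$ has height at most $r$}.\tag{14}$$
This is vacuous for $r=0$. Let $(h,k)$ have height at most $r\ge1$, and set $\lambda=\beta\sigma_{h,k}$. For $h<t\le v$, every pair $(t,j)$ with $\sigma_{t,j}>\lambda$ has height at most $r-1$. We claim that
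$$N_t^*\le a_t(\lambda)\|\cdot\|_1+2d\Lambda_{r-1}N_t.\tag{15}$$

Fix $x$, and choose a linear functional $f$ with $|f|\le N_t^*$ and $f(x)=N_t^*(x)$. By the Hahn–Banach theorem, the restriction of $f$ to $W_t(\lambda)$ has an extension $f_0$ with $|f_0|\le a_t(\lambda)\|\cdot\|_1$. The difference $f-f_0$ vanishes on $W_t(\lambda)$. For each remaining basis vector, the induction hypothesis and $a_t(\lambda)\le a_t(\sigma_{t,j})$ give
$$|(f-f_0)(e_{t,j})|\le2a_t(\sigma_{t,j})\|e_{t,j}\|_1\le2\sqrt d\,\Lambda_{r-1}\sigma_{t,j}.$$
By Cauchy–Schwarz, $|(f-f_0)(x)|\le2d\Lambda_{r-1}q_t(x)$. This proves (15).

The coefficient of $a_t(\lambda)$ in (15) is exactly one, so the losses add over time. Applying (9) and restricting to $W_{t-1}(\lambda)$ gives
$$a_{t-1}(\lambda)\le a_t(\lambda)+2d^{3/2}C\Lambda_{r-1}\lambda.$$
The hypothesis at $v$ gives $a_v(\lambda)\le\sqrt d\,\Lambda\lambda$. Summing over $t$, we obtain
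$$a_h(\sigma_{h,k})\le a_h(\lambda)\le2d^{3/2}C|\mathcal I|\Lambda_{r-1}\lambda=\Lambda_r\sigma_{h,k},$$
which is (14).

All heights are below $dR$. Hence
$$N_u^*(x)\le\sqrt d\,\Lambda_{dR}\sum_k\sigma_{u,k}|\langle x,e_{u,k}\rangle|\le d\Lambda(c_1|\mathcal I|)^{dR}N_u(x).$$
Since $d$, $R$, and $c_1$ depend only on $C$, this proves Lemma 2. ∎

## Appendix D. The optimal base under unrestricted memory

We prove Proposition 2. Put $q=1/A$ and $\theta=\pm2\varepsilon$.

**Construction.** The actions are $\ast,0,1$, and every noninitial state contains a bit. Action $j\in\{0,1\}$ writes $j$ into the bit. Action $\ast$ draws the bit from $\operatorname{Ber}(\frac12+\theta)$ at step 1 and keeps it at later steps.

At layers $3\le h<H$, the state is also *marked* if the last action was a write. Marked states emit their bit, and other preterminal states emit a blank. The terminal observation is the bit, which is also the only reward. The target always plays $\ast$ and has value $\frac12+\theta$.

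The logger always gives $\ast$ probability $q$. Before its first write, it splits the remaining mass equally. Afterwards, it repeats its latest write with probability $1-2q$ and makes the opposite write with probability $q$. Thus $C_A=A$.

**Coverage.** By symmetry, each write has marginal probability $(1-q)/2$ at every step. A history ending in a write, or in a write followed by $\ast$, determines the state. These histories reach every state, and they give $C_H\le2/(q(1-q))$.

**Revealing.** The current observation identifies each marked state. Consider an unmarked state with bit $b$ at a layer $2\le h<H$. By Bayes' rule, the conditional probability that no write has occurred is at most $3q/2$. If a write has occurred, the latest one was $b$. The probabilities of $\{O_{h+1}=1\}$ under the two unmarked states therefore differ by at least
$$\eta=(1-3q)(1-3q/2).$$
At $h=H-1$, the action $\ast$ adds $q$ to this difference.

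We now use the two-column calculation of Luo et al. (2026). The Gram of two probability columns $P_0,P_1$ is symmetric and stochastic. Its second eigenvalue is
$$\frac12\sum_y\frac{(P_0(y)-P_1(y))^2}{P_0(y)+P_1(y)}\ge\operatorname{TV}(P_0,P_1)^2,$$
and the $1$-norm of its inverse is the reciprocal of that eigenvalue. Hence $C_F,C_F^{\rm obs}\le\eta^{-2}$. For $A=8$ we get $\eta=65/128$ and $C_H\le128/7$, and (2) gives $C_F^p<152$.

**Sample size.** The logs differ only when every action is $\ast$, so their divergence is at most $128\varepsilon^2q^{H-1}$. The testing inequality of Section 4.4 gives the lower bound.

For the upper bound, take any instance with $C_A\le A$ and returns in $[0,1]$. The importance-weighted return is unbiased, and its range and second moment are at most $A^{H-1}$. Bernstein's inequality shows that $O(A^{H-1}\varepsilon^{-2}\log(1/\delta))$ episodes suffice. ∎
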